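# The Mirror Coupling in a Bounded Convex Set Is Optimal up to a Sharp Factor of log log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two reflecting Brownian motions in a bounded convex subset of $\mathbb R^n$ can be made to meet by the mirror coupling, and the time this takes bounds the total variation mixing time. We determine how much this bound can lose. For worst-case starting points and $n\ge3$, the coupling time is at most $C\log\log n$ times the mixing time in every such set. In each of these dimensions there is a set in which it is at least $c\log\log n$ times the mixing time. For isotropic convex sets only a constant factor is lost. All constants are absolute, and no smoothness of the boundary is assumed.

## 1 Introduction

Fix a bounded open convex set $\Omega\subset\mathbb R^n$, with uniform probability measure $\sigma$. Given a standard Brownian motion $W$, write $\Phi_t(x)$ for the normally reflected Brownian motion in $\bar\Omega$ which starts at $x$ and is driven by $\sqrt2\,W$. The factor $\sqrt2$ makes the generator $\Delta$ and has no effect on ratios of times. Let $p(t,x,\cdot)$ be the law of $\Phi_t(x)$, let $\|\mu\|_{\rm TV}=\sup_A|\mu(A)|$, and define
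$$t_{\rm mix}=\inf\Big\{t:\ \sup_x\|p(t,x,\cdot)-\sigma\|_{\rm TV}\le\tfrac14\Big\}.$$

The standard probabilistic tool for bounding this time is the *mirror coupling* [14, 2]. One takes $X_t=\Phi_t(x)$ and runs a second reflecting Brownian motion $Y$ from $y$. The noise of $Y$ is that of $X$, reflected in the hyperplane orthogonal to $X_t-Y_t$. With $\tau$ the time at which they meet, put
$$t_{\rm mir}=\inf\Big\{t:\ \sup_{x,y}\mathbb P_{x,y}(\tau>t)\le\tfrac14\Big\}.$$
The coupling inequality gives $t_{\rm mix}\le t_{\rm mir}$.

Loper [15], improving on Matthews [16], compared $|X_t-Y_t|$ with a one-dimensional Brownian motion. His result gives $t_{\rm mir}\le Cd^2$ for sets of diameter $d$. He also pointed out that high-dimensional sets may mix much faster. The unit cube, for instance, has $d^2=n$ but $t_{\rm mix}\asymp\log n$. This raises a basic question about the method. Is the loss caused by the one-dimensional comparison, or is the coupling itself slow?

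Earlier work on the quality of couplings does not decide this.

1. Couplings which attain the total variation distance exist [10], but they generally look into the future. Markovian couplings can be exponentially slower than mixing [13].
2. A Markovian coupling of diffusions can be exactly optimal only under strong symmetry; see Banerjee and Kendall [4].
3. Burdzy and Kendall [8] compared the large-time exponents of Markovian couplings with the spectral gap, for finite chains and planar domains. This is the closest predecessor of our question, but it does not concern mixing times or high dimensions.
4. General upper bounds for the mirror coupling, such as those in [9, 15], follow only the distance between the particles. For convex sets, the bound $Cd^2$ and the elementary estimate $t_{\rm mix}\ge cd^2/n$ give $t_{\rm mir}\le Cn\,t_{\rm mix}$.

We find the exact order of the worst-case loss. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the Neumann eigenvalues of $-\Delta$ on $\Omega$, and set
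$$\Theta=\sum_{k=1}^n\frac1{k\lambda_k}.$$
Throughout, $c$ and $C$ are positive absolute constants which may change from line to line.

**Theorem.** *Let $n\ge3$.*

1. *Every bounded open convex $\Omega\subset\mathbb R^n$ satisfies*
$$t_{\rm mix}\le t_{\rm mir}\le C(t_{\rm mix}+\Theta)\le C\,t_{\rm mix}\log\log n .$$
2. *For every such $\Omega$, all $x,y\in\bar\Omega$ and all $s,t>0$,*
$$\mathbb P_{x,y}(\tau>t)\le\|p(s,x,\cdot)-\sigma\|_{\rm TV}+\|p(s,y,\cdot)-\sigma\|_{\rm TV}+C\sqrt{\frac{s+\Theta}{t}}.$$
3. *Some bounded open convex $\Omega\subset\mathbb R^n$ satisfies $t_{\rm mir}\ge c\,t_{\rm mix}\log\log n$.*

*Proof.* Parts 1 and 2 are proved in Section 3, and part 3 in Section 4. ∎

So a worst-case mixing bound for a convex set, however it was obtained, is achieved by the mirror coupling up to a factor $\log\log n$. This factor cannot be lowered in general, but it disappears for many natural sets.

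**Corollary.** *Every bounded open convex $\Omega\subset\mathbb R^n$ satisfies $t_{\rm mir}\le C(\lambda_n/\lambda_1)\,t_{\rm mix}$. In particular, $t_{\rm mir}\le C\,t_{\rm mix}$ when $\Omega$ is isotropic, meaning that the covariance of $\sigma$ is a multiple of the identity.*

This covers balls, cubes and regular simplices. The statement about isotropic sets uses the recently proved Kannan–Lovász–Simonovits conjecture [6]. Nothing else in the paper depends on that result.

The rest of the paper is arranged as follows.

- **Section 2, Known results,** collects facts about reflection, couplings and convex potentials.
- **Section 3, Application of known results,** proves the upper bounds. The main step shows that a vector field of low energy has a substantial part in a fixed subspace of $\mathbb R^n$, whose dimension is controlled by the Neumann spectrum.
- **Section 4, Tightness,** builds a set which mixes in bounded time, but in which a discrepancy between two particles is relayed down a tree of depth of order $\log\log n$.
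- **Section 5, Conclusions,** describes what remains open.

## 2 Known results

A reflecting Brownian motion driven by $\sqrt2\,W$ is a continuous adapted process $X_t=x+\sqrt2\,W_t+L_t\in\bar\Omega$. Here $L$ has finite variation, moves only when $X\in\partial\Omega$, and satisfies $\langle z-X_t,dL_t\rangle\ge0$ for all $z\in\bar\Omega$. Tanaka [21] proved existence and pathwise uniqueness.

In the mirror coupling, $Y$ is driven by $\sqrt2\,Z$, where
$$dZ_t=dW_t-2\,\mathbb I_{t<\tau}\,\eta_t\langle\eta_t,dW_t\rangle,\qquad\eta_t=\frac{X_t-Y_t}{|X_t-Y_t|}.$$
For the construction see [2] and [15, Theorem 5]. We use only these equations, so our results apply to any solution of them.

We also use *Langevin diffusions* $dX=\sqrt2\,dW-\nabla V(X)\,dt$ with $V$ convex. These live on $\mathbb R^n$, or on a convex domain whose boundary they do not reach. Their generator is $\mathscr L=\Delta-\nabla V\cdot\nabla$ and their stationary law is $\mu\propto e^{-V}$. We keep the notation $\Phi_t$, $p$ and $\lambda_k$ for them.

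**Lemma 1.** *The mirror coupling satisfies*
$$\mathbb P(\tau>s+t\mid\mathcal F_s)\le\frac{|X_s-Y_s|}{\sqrt{4\pi t}},\qquad\mathbb E\,|Y_t-\Phi_t(y)|^2\le8t.\tag{1}$$
*In particular, $x\mapsto p(t,x,A)$ is $1$-Lipschitz for $t\ge1$. The same holds for Langevin diffusions.*

*Proof.* By convexity, the reflection terms or drifts of two copies can only decrease their distance. Hence, as in [15], we have $d|X-Y|\le2\sqrt2\,d\beta$ before $\tau$, where $\beta$ is a one-dimensional Brownian motion. The reflection principle gives the first bound. The martingale part of $Y-\Phi(y)$ is $\sqrt2(Z-W)$, whose total quadratic variation is at most $8t$. Itô's formula gives the second bound. ∎

Call $V:\mathbb R^n\to\mathbb R$ *regular* if it is smooth, its derivatives of each order $\ge2$ are bounded, and $H=\nabla^2V\ge\alpha I$ for some $\alpha>0$. Then $-\mathscr L$ has discrete spectrum. By hypercontractivity, its eigenfunctions and their gradients lie in $L^q(\mu)$ for every finite $q$ [3].

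We need the following facts.

**(F1)** For regular $V$, the measure $\nu=p(t,x,\cdot)$ satisfies $\operatorname{Ent}_\nu(g^2)\le4t\int|\nabla g|^2d\nu$ [3, §5.5].

**(F2)** For regular $V$ and a smooth vector field $u$, bounded with bounded derivatives, put $\delta u=\nabla V\cdot u-\operatorname{div}u$. Two integrations by parts give Bochner's inequality
$$\int(\delta u)^2d\mu=\int\big(\operatorname{tr}[(\nabla u)^2]+\langle Hu,u\rangle\big)d\mu\le\mathscr E(u):=\int\big(|\nabla u|^2+\langle Hu,u\rangle\big)d\mu .$$

**(F3)** A Langevin semigroup satisfies Wang's inequality $(P_tf(x))^2\le P_t(f^2)(y)\,e^{|x-y|^2/2t}$ [22]. The coupling proof [1] uses only the monotonicity of $\nabla V$.

**(F4)** A log-concave law on $\mathbb R$ has spectral gap at least $1/(12\operatorname{Var})$. A log-concave law on $\mathbb R^n$ satisfies a logarithmic Sobolev inequality whose constant is bounded in terms of $\int e^{|x|^2}d\mu$ [7].

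**(F5)** Reflecting Brownian motion in $\Omega$ has a continuous, strictly positive transition density on $(0,\infty)\times\bar\Omega\times\bar\Omega$; see [5].

Regular potentials approximate convex sets in the usual way.

**Lemma 2.** *There are regular potentials $V_k$ with the following properties. The densities of $\mu_k$ converge uniformly on $\Omega$ to that of $\sigma$. For $x\in\bar\Omega$, $\Phi^k_t(x)\to\Phi_t(x)$ in probability. For each $m$, $\liminf_k\lambda_m(\mu_k)\ge\lambda_m(\Omega)$.*

*Proof.* Mollify $k\operatorname{dist}(\cdot,\Omega)^2$ at scale $k^{-2}$ and add $|x|^2/k$. The first claim is immediate.

Let $\Pi$ be the projection onto $\bar\Omega$. The diffusions with drift $-2k(x-\Pi x)$ converge to $\Phi$ by [20, Theorem 4.1]. This drift differs from $-\nabla V_k$ by at most $C(1+|x|)/k$. Since $\nabla V_k$ is monotone, the second claim follows.

Suppose that $\lambda_m(\mu_k)\le\Lambda$ along a subsequence. Let $f$ be a unit vector in the span of the first $m+1$ eigenfunctions. By (F4), $\int f^2\log f^2\,d\mu_k$ is bounded uniformly in $f$ and large $k$. Since $\mu_k(\Omega^c)\to0$, we get $\int_{\Omega^c}f^2d\mu_k\to0$ uniformly. Restriction to $\Omega$ therefore gives an $(m+1)$-dimensional space with Rayleigh quotients at most $\Lambda+o(1)$. ∎

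## 3 Application of known results

We first bound $\Theta$ by the mixing time. This step is auxiliary. It combines Gross's differentiation in the exponent [11] with a local functional inequality, much as Salez [19] uses the local Poincaré inequality.

**Lemma 3.** *For every $k\ge1$ we have $\lambda_k\ge\log(9k/7)/(8t_{\rm mix})$.*

*Proof.* Fix $x$, and let $f_t$ be the density of $p(t,x,\cdot)$ with respect to $\sigma$. For $\alpha>0$ set
$$N=\int f_t^\alpha\,d\sigma,\qquad I=\int f_t^{\alpha-2}|\nabla f_t|^2d\sigma,\qquad D(\alpha,t)=\frac{\log N}{\alpha-1},$$
with $D$ extended continuously to $\alpha=1$. The heat equation gives $\partial_tD=-\alpha I/N$.

By Lemma 2 and (F5), inequality (F1) holds in $\Omega$ for $g\in H^1(\Omega)$. With $g^2=f_t^{\alpha-1}$ it reads
$$(\alpha-1)\partial_\alpha N-N\log N\le t(\alpha-1)^2I.$$
Equivalently, $\partial_\alpha D\le tI/N$. Hence $\alpha\mapsto D(\alpha,2\alpha t)$ is non-increasing.

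For $t>t_{\rm mix}$, comparing $\alpha=2$ with $\alpha=1/2$ gives
$$\int f_{4t}^2\,d\sigma\le\Big(\int\sqrt{f_t}\,d\sigma\Big)^{-2}\le\Big(\int f_t\wedge1\,d\sigma\Big)^{-2}\le\frac{16}9 .$$
Averaging over $x$ yields $\sum_{j\ge1}e^{-8\lambda_jt}\le7/9$. Thus $ke^{-8\lambda_kt}\le7/9$. ∎

The next lemma is the heart of the upper bound. Its test functions are products of eigenfunctions and coordinates, a device which goes back to Payne, Pólya and Weinberger [18]. Norms and inner products of functions and fields are taken in $L^2(\mu)$.

**Lemma 4.** *Let $V$ be regular and $m\ge1$. There is a subspace $S\subset\mathbb R^n$ with $\dim S\le1025\,m^3$ such that every field $u$ as in (F2) satisfies*
$$\|P_{S^\perp}u\|\le\tfrac12\|u\|+8\sqrt{\mathscr E(u)/\lambda_m}.$$

*Proof.* Put $\Lambda=\lambda_m$ and let $\varphi_0,\varphi_1,\dots$ be orthonormal eigenfunctions. The quadratic form $\xi\mapsto\sum_{k<m}\|\partial_\xi\varphi_k\|^2$ on $\mathbb R^n$ has trace at most $m\Lambda$. So at most $1024\,m^3$ of its eigenvalues exceed $\Lambda/(32m)^2$. Let $S$ be spanned by the corresponding eigenvectors and by the vectors $\int x\,\varphi_k\varphi_l\,d\mu$ with $k,l<m$. For $\xi\in S^\perp$ and $k,l<m$ we then have
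$$\int(\xi\cdot x)\,\varphi_k\varphi_l\,d\mu=0,\qquad\|\partial_\xi\varphi_k\|\le\frac{\sqrt\Lambda}{32m}|\xi|.\tag{2}$$

Let $\mathcal W$ be the space of fields $w=\sum\varphi_k\xi_k$, where $\xi_k\in S^\perp$ and the sum is over $k$ with $\lambda_k\le\Lambda/32$. We will show that such a field is close to the gradient of a high-frequency function. Associate with $w$
$$f=\sum(\xi_k\cdot x)\varphi_k,\qquad z=\nabla f-w=\sum(\xi_k\cdot x)\nabla\varphi_k .$$
Let $A$ be the norm of the linear map $w\mapsto\nabla f$ on the finite-dimensional space $\mathcal W$. By (2), $f$ is orthogonal to $\varphi_0,\dots,\varphi_{m-1}$. Therefore
$$\|f\|\le A\|w\|/\sqrt\Lambda.\tag{3}$$

Integration by parts gives
$$\langle z,\nabla f\rangle=\Big\langle\sum\lambda_k(\xi_k\cdot x)\varphi_k-\sum\partial_{\xi_k}\varphi_k,\ f\Big\rangle .$$
The first sum has norm at most $A\sqrt\Lambda\|w\|/32$, by (3) applied to the field $\sum\lambda_k\varphi_k\xi_k$. The second has norm at most $\sqrt\Lambda\|w\|/32$, by (2). Hence
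$$|\langle z,\nabla f\rangle|\le(A^2+A)\|w\|^2/32 .$$
Now $\|\nabla f\|^2=\langle w,\nabla f\rangle+\langle z,\nabla f\rangle$. It follows that $A^2\le A+(A^2+A)/32$, so $A\le2$.

Next, apply (3) to the fields $\varphi_l\xi_k$ and use (2):
$$|\langle z,w\rangle|\le\sum_{k,l}\|(\xi_k\cdot x)\varphi_l\|\,\|\partial_{\xi_l}\varphi_k\|\le\frac{2}{32m}\Big(\sum|\xi_k|\Big)^2\le\frac2{32}\|w\|^2 .$$
We conclude that $\|z\|^2=\langle z,\nabla f\rangle-\langle z,w\rangle\le\|w\|^2/4$.

Finally, let $w$ be the orthogonal projection of $u$ onto $\mathcal W$. By (F2) and (3),
$$\|w\|^2=\langle u,w\rangle=\langle\delta u,f\rangle-\langle u,z\rangle\le\Big(2\sqrt{\mathscr E(u)/\Lambda}+\tfrac12\|u\|\Big)\|w\|.$$
The field $P_{S^\perp}u-w$ involves only eigenvalues above $\Lambda/32$. Its squared norm is therefore at most $32\mathscr E(u)/\Lambda$. Adding the two bounds proves the lemma. ∎

A Nash-type argument [17] now shows that the flow $\Phi_t$ gathers most of $\Omega$ near a single random point.

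**Lemma 5.** *Let $\bar\Phi_t=\int\Phi_t\,d\sigma$. If $t\ge4000\,\Theta$, then*
$$\mathbb E\int|\Phi_t(x)-\bar\Phi_t|^2\,\sigma(dx)\le C/\lambda_1 .$$

*Proof.* First take a regular potential. The Jacobian $J_t=\nabla\Phi_t(x)$ solves $\dot J_t=-H(\Phi_t(x))J_t$. So $M_t(x)=\mathbb E[J_t^{\mathsf T}J_t]$ satisfies $0\le M_t\le I$ and has bounded derivatives. By the Markov property,
$$\partial_tM=\mathscr LM-HM-MH,\qquad M_0=I.$$
The operator on the right is symmetric on matrix fields with the Hilbert–Schmidt inner product. Put $\psi(t)=\|M_t\|^2$, and define $\mathscr E(M)$ by summing over columns. Then
$$\psi(t)=\int\operatorname{tr}M_{2t}\,d\mu,\qquad\psi(0)=n,\qquad\psi'\le-2\mathscr E(M_t).$$

Let $C_0=16\cdot1025$ and suppose that $\psi(t)\ge C_0m^3$. Take $S$ from Lemma 4. Since $0\le M_t\le I$, we have $\|P_SM_t\|^2\le\dim S\le\psi/16$. Applying Lemma 4 to each column gives
$$\sqrt\psi\le\tfrac14\sqrt\psi+\tfrac12\sqrt\psi+8\sqrt{\mathscr E(M_t)/\lambda_m}.$$
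Hence $\psi'\le-\lambda_m\psi/512$. So $\psi$ spends time at most $1536/(m\lambda_m)$ in the interval $[C_0m^3,C_0(m+1)^3]$. Summing over $m\le n$, we get $\psi(t)\le C_0$ for $t\ge1536\,\Theta$.

For $t\ge3072\,\Theta$, the Poincaré inequality applied to each coordinate of $\Phi_t$ gives
$$\tfrac12\,\mathbb E\iint|\Phi_t(x)-\Phi_t(y)|^2d\mu\,d\mu\le\frac{\psi(t/2)}{\lambda_1}\le\frac{C_0}{\lambda_1}.$$
Lemma 2 and Fatou's lemma carry this over to $\Omega$. ∎

**Proof of the Theorem, parts 1 and 2.** Let $t_0=s+4000\,\Theta$. If $t<2t_0$, part 2 holds by the choice of $C$. Otherwise (1) gives
$$\mathbb P(\tau>t)\le\mathbb E\big[1\wedge t^{-1/2}|X_{t_0}-Y_{t_0}|\big].$$
Let $\Psi$ be the flow driven by the increments of $W$ on $[s,t_0]$, and let $\bar\Psi=\int\Psi\,d\sigma$. Then
$$|X_{t_0}-Y_{t_0}|\le|\Psi(\Phi_s(x))-\bar\Psi|+|\Psi(\Phi_s(y))-\bar\Psi|+|\Phi_{t_0}(y)-Y_{t_0}|.$$

The map $\Psi$ is independent of $\mathcal F_s$. By Lemma 5, the first term therefore contributes at most $\|p(s,x,\cdot)-\sigma\|_{\rm TV}+C(\lambda_1t)^{-1/2}$. The second is treated in the same way. By (1), the third contributes at most $\sqrt{8t_0/t}$. Since $1/\lambda_1\le\Theta$, part 2 follows.

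Take $s=5t_{\rm mix}$. By submultiplicativity, each total variation term is at most $1/16$. Thus $t_{\rm mir}\le C(t_{\rm mix}+\Theta)$. Lemma 3 finishes the proof, because
$$\Theta\le8t_{\rm mix}\sum_{k=1}^n\frac1{k\log(9k/7)}\le C\,t_{\rm mix}\log\log n.\qquad∎$$

**Proof of the Corollary.** The bound $t_{\rm mir}\le C(t_{\rm mix}+\Theta)$ did not use $n\ge3$. By Lemma 3,
$$\Theta\le(1+\log n)/\lambda_1\le C(\lambda_n/\lambda_1)\,t_{\rm mix}.$$
Suppose that $\sigma$ has identity covariance. Linear test functions give $\lambda_n\le1$. The Kannan–Lovász–Simonovits bound [6, Theorem 1.1] states that $\lambda_1\ge c$. ∎

## 4 Tightness

We first construct a Langevin diffusion, and then realize it as a limit of reflecting Brownian motions in thin convex sets.

The diffusion has one planar coordinate at each vertex of a forest. The *angle* at a vertex interacts weakly with the *radii* at its children. A function of the angle exerts no radial force, and this lets all generations equilibrate simultaneously.

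A discrepancy between two copies driven by the same noise behaves differently. It can pass from a radius to the angle at the same vertex, and from there to a child's radius. It survives for a time of order one at any vertex whose radius is unusually large. We give each vertex enough children that, with reasonable probability, one of them is in this state when needed.

### 4.1 The potential

Let $\ell$ be a large integer; $o(1)$ refers to $\ell\to\infty$. Set
$$h_j=2^{\ell+j}\quad(0\le j\le\ell),\qquad\varepsilon=h_\ell^{-10}.$$
On the quarter disc $Q_h=\{x\in(0,\infty)^2:|x|<\sqrt h\}$ define
$$U_h(x)=-\log x_1-\log x_2-h\log(\sqrt h-|x|),\qquad\nu_h\propto e^{-U_h}.$$
Write $(r,\theta)$ for polar coordinates. Direct calculation gives
$$\nabla^2U_h\ge I+\operatorname{diag}(x_i^{-2})\ge(1+r^{-2})I,\qquad\nabla U_h\otimes\nabla U_h\le(h+2)\nabla^2U_h.\tag{4}$$

Under $\nu_h$, the angle has density $\sin2\theta$, and $r/\sqrt h$ is an independent $\mathrm{Beta}(4,h+1)$ variable. Put $R_h=\sqrt h/2$. Then
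$$q_h:=\nu_h(r\ge R_h)=\mathbb P\big(\mathrm{Bin}(h+4,\tfrac12)\le3\big)\in[2^{-h-4},\,h^32^{-h}].$$

The forest $F$ has generations $0,\dots,\ell$. There are $\lceil e^{h_0}\rceil$ roots. Each vertex of generation $j-1$ has
$$m_j=\lfloor 1/(h_j^2q_{h_j})\rfloor\le e^{h_j}$$
children. Generation $j$ thus has at most $e^{2h_j}$ vertices. Write $h(v)=h_j$ for a vertex $v$ of generation $j$, and $\bar v$ for its parent.

Let $a(x)=\cos^2\theta$ and $b(s)=s_+^3/(1+s_+^3)$. Fix a smooth $\chi:[0,\infty)\to[0,2]$ which is the identity on $[0,1]$ and constant on $[2,\infty)$. On $K=\prod_vQ_{h(v)}$ define
$$V(x)=\sum_vU_{h(v)}(x_v)+\varepsilon\sum_va(x_v)B_v(x),\qquad B_v=\chi\Big(\sum_{w:\,\bar w=v}b\big(r_w-R_{h(w)}\big)\Big).$$

Since $(b')^2\le Cb$, we have $|\nabla B_v|+\|\nabla^2B_v\|_{\rm op}\le C$, however many children $v$ has. Also $|\nabla a|\le1/r$ and $\|\nabla^2a\|\le C/r^2$. From (4) and the Cauchy–Schwarz inequality it follows that
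$$\nabla^2V\ge\tfrac12\bigoplus_v\nabla^2U_{h(v)},\qquad\nabla V\otimes\nabla V\le Ch_\ell|F|\,\nabla^2V\le e^{3h_\ell}\nabla^2V.\tag{5}$$

In polar coordinates, the Langevin diffusion of $V$ is
$$\begin{aligned}dr_v&=\sqrt2\,d\beta_v+\Big(\frac3{r_v}-\frac{h(v)}{\sqrt{h(v)}-r_v}-\varepsilon\cos^2\theta_{\bar v}\,\partial_{r_v}B_{\bar v}\Big)dt,\\ d\theta_v&=\frac{\sqrt2}{r_v}\,d\gamma_v+\frac{2\cot2\theta_v+\varepsilon B_v\sin2\theta_v}{r_v^2}\,dt.\end{aligned}\tag{6}$$
Here all the $\beta_v$ and $\gamma_v$ are independent Brownian motions, and the parent term is absent at a root. Comparison with Bessel processes of dimension at least two, after a time change for the angles, shows that the boundary is never reached.

Let $\pi\propto e^{-V}$. We call the process with $\varepsilon=0$ the *free* process.

### 4.2 The diffusion mixes in bounded time

**Lemma 6.** *There is an absolute constant $T$ such that $\sup_{x\in K}\|p(T,x,\cdot)-\pi\|_{\rm TV}=o(1)$.*

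*Proof.* Call $\big(\theta_v,(r_w)_{\bar w=v}\big)$ the *block* of $v$. Under $\pi$, the root radii and the blocks are independent. The law $\pi_v$ of a block has density between $1/2$ and $2$ with respect to its free stationary law.

List the root radii first, and then the blocks in order of generation. Condition on the entire paths of everything listed before block $v$. By (6), block $v$ is then a time-inhomogeneous diffusion driven by its own Brownian motions. At every time its generator is symmetric in $L^2(\pi_v)$, with Dirichlet form
$$\int\Big(r_v(t)^{-2}(\partial_{\theta_v}f)^2+\sum_w(\partial_{r_w}f)^2\Big)d\pi_v.\tag{7}$$
Couple the components successively. The distance to $\pi$ is then at most the sum of the expected conditional distances of the components to their equilibria. We will bound the term belonging to $v$ by $e^{-3h(v)}$. This suffices, since $\sum_je^{2h_j}e^{-3h_j}=o(1)$.

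*Step 1: the radii.* A free radius with parameter $h$ is a Langevin diffusion on an interval of length $\sqrt h$. Its stationary variance is at most $4/h$, so by (F4) its gap is at least $h/48$. By (F3), its relative density at time $1$ has squared $L^2$ norm at most $e^{h/2}$. For $t\ge t_1:=170$, its relative density is therefore uniformly within
$$e^{h/2-h(t-2)/48}\le e^{-3h}$$
of $1$. This deals with the root radii.

It also shows that the free radii of a block have joint relative density at most $2$ at time $t_1$. The interaction adds to these radii a drift of Euclidean norm at most $C\varepsilon$. By Girsanov's theorem, their actual conditional relative density at time $t_1$ has $L^2$ norm at most $C$.

*Step 2: the angles.* For each $v$, with $h=h(v)$, divide $(0,\pi/2)$ into $\lceil e^{8h}\rceil$ intervals of equal mass under $\sin2\theta\,d\theta$. Each has length at most $Ce^{-4h}$. At time $t_1$, resample every $\theta_v$ from this measure restricted to its current interval.

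This moves the point of $K$ by at most $\sum_jCe^{2h_j}\sqrt{h_j}\,e^{-4h_j}=o(1)$. By Lemma 1, it changes the law at times beyond $t_1+1$ by $o(1)$. We may thus work with the modified process. In it, the conditional density of block $v$ at time $t_1$ has $L^2(\pi_v)$ norm at most $Ce^{8h}$.

*Step 3: relaxation.* Whenever $r_v\le24/\sqrt h$, the form (7) has gap at least $ch$, by (F4), tensorization and bounded perturbation. Let $O_t$ be the time that $r_v$ spends in this range during $[t_1,t_1+t]$. The conditional distance of block $v$ from $\pi_v$ at time $t_1+t$ is then at most $Ce^{8h}e^{-chO_t}$.

Let $g(r)=\cosh(\sqrt h\,r/2)$, so that $1\le g\le e^{h/2}$. By (6), the drift of $g(r_v)$ divided by $g(r_v)$ is at most
$$\frac h4+\frac{\sqrt h}2\tanh\Big(\frac{\sqrt h\,r_v}2\Big)\Big(\frac3{r_v}-\sqrt h+1\Big).$$
This is always at most $h$, and it is at most $-h/8$ when $r_v\ge24/\sqrt h$. So $g(r_v(t_1+t))\,e^{ht/8-2hO_t}$ is a supermartingale, and
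$$\mathbb E\,e^{-2hO_t}\le e^{h/2-ht/8}.$$
We may assume $c\le2$. Jensen's inequality then gives $Ce^{8h}\,\mathbb E\,e^{-chO_t}\le e^{-3h}$ once $t$ exceeds an absolute constant. ∎

### 4.3 A discrepancy survives for a time of order $\ell$

Let $s_j=j/8$ and $A_j=[s_j-1/\ell,\,s_j+1/\ell]\cap[0,\infty)$. Let $I_j$ be the smallest interval containing $A_j\cup A_{j+1}$.

Consider the free path $x(t)=r(t)e(t)$, with $|e(t)|=1$, at a vertex of generation $j$. Write $h=h_j$ and $R=R_h$. Let $J(s,t)$ be the propagator of $\dot u=-\nabla^2U_h(x(t))u$; it is a contraction. Call the vertex *good* if the following four conditions hold.

- **(G1)** $r(t)\le R-1$ on $[0,\ell]\setminus A_j$.
- **(G2)** $R+h^{-1/2}\le r(t)\le R+1$ on $[s_j,s_j+h^{-2}]$.
- **(G3)** $r(t)/\sqrt h\in[1/8,3/4]$ and $\theta(t)\in[\pi/8,3\pi/8]$ on $I_j$.
- **(G4)** $\langle\nabla a(x(t)),J(s,t)e(s)\rangle\ge h^{-2}$ for all $s\in A_j$ and $t\in A_{j+1}$.

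**Lemma 7.** *A stationary free path conditioned on $r(s_j)\ge R$ is good with probability at least $c$.*

*Proof.* Under this conditioning, $\sqrt h\,(r(s_j)-R)$ converges in law to an exponential variable of rate $2$. So with probability at least $c$ it lies in $[2,3]$, while also $\theta(s_j)\in[\pi/6,\pi/3]$. Condition on such a value of $x(s_j)$. By reversibility, the past and the future are both free diffusions started there.

We claim that (G1)–(G3) hold with probability $1-o(1)$.

- For (G1), the radial drift is at most $-\sqrt h/2$ when $r\ge1$. Since $h\ge2^\ell$, the radial noise oscillates by less than $h^{1/4}$ over time $\ell$ with probability $1-o(1)$.
- For (G2), the radius moves by order $1/h$ in time $h^{-2}$.
- For (G3), the process $\xi=x/\sqrt h$ solves
$$d\xi=\sqrt{2/h}\,dW-\frac{\xi}{|\xi|(1-|\xi|)}\,dt+\frac1h\big(\xi_1^{-1},\xi_2^{-1}\big)dt.$$
For $|t-s_j|\le1/7$ it is therefore uniformly close, in probability, to the path with constant angle and radius $\rho(|t-s_j|)$, where $\rho(t)=1-\sqrt{1/4+2t}$.

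Now put $\zeta(t)=\sqrt h\,(\theta(t)-\theta(s_j))$. By (6), $\zeta(s_j+t)$ converges in law on $[0,1/7]$ to $\sqrt2\int_0^t\rho^{-1}d\gamma$, and the same holds backwards in time. The limit has full support among continuous paths starting at $0$, and the windows $A_j,A_{j+1}$ shrink to points. Hence for each fixed $\alpha>0$, with probability bounded below,
$$|\zeta|\le\alpha\ \text{ on }A_j,\qquad\int_{I_j}|\zeta|\,dt\le\alpha,\qquad1\le\zeta\le2\ \text{ on }A_{j+1}.\tag{8}$$

It remains to show that (G3) and (8) imply (G4) when $\alpha$ is a small absolute constant. Under (G3), the matrix $\nabla^2U_h(x(t))$ is bounded by $C$. It differs by $O(1/h)$ from a symmetric matrix having $e(t)$ as an eigenvector. So $u(t)=J(s,t)e(s)$ has $|u|\ge c$ on $I_j$, and its polar angle $\vartheta$ satisfies
$$|\dot\vartheta|\le C|\vartheta-\theta|+C/h,\qquad\vartheta(s)=\theta(s).$$
Gronwall's inequality and (8) give $\sqrt h\,|\vartheta-\theta(s_j)|\le C\alpha+o(1)\le1/2$. On $A_{j+1}$ we then have $\sqrt h\,(\theta-\vartheta)\in[1/2,5/2]$. Therefore
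$$\langle\nabla a,u\rangle=r^{-1}|u|\sin2\theta\,\sin(\theta-\vartheta)\ge c/h\ge h^{-2}.\qquad∎$$

**Lemma 8.** *There are $x,y\in K$ such that the flow of $V$ satisfies $\mathbb P\big(|\Phi_t(x)-\Phi_t(y)|>\ell\big)\ge0.9$ at time $t=s_{\ell+1}$.*

*Proof.* It is enough to find random starting points, independent of the noise, with this property. Draw the coordinates of $X(0)$ independently from the measures $\nu_{h(v)}$, conditioning each root on $r\ge R_{h_0}$. Obtain $Y(0)$ by moving each root radially inward by $\varepsilon$. In this proof, $X$ and $Y$ are both driven by $W$. Let $X^0$ be the free process started at $X(0)$ and also driven by $W$.

*Step 1: every coordinate stays near its free path.* Let $z$ be $X_v$ or $Y_v$, let $x=X^0_v$, and put $d=z-x$. Then
$$\frac12\frac{d}{dt}|d|^2\le-|d|^2+C\varepsilon|d|+\sum_{i=1}^2\frac{|d_i|}{z_i}\Big(C\varepsilon-\frac{|d_i|}{x_i}\Big).$$
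A summand is positive only if $|d_i|\le C\varepsilon x_i$. In that case $z_i\ge x_i/2$, and the summand is at most $C\varepsilon^2$. Hence, for all $v$ and all times,
$$|X_v-X_v^0|+|Y_v-X^0_v|\le C\varepsilon.\tag{9}$$

*Step 2: good rays.* Call a line of descent $v_0,\dots,v_\ell$ a *good ray* if every $v_j$ is good and, for $j\ge1$, no sibling of $v_j$ has free radius at least $R_{h_j}-1/h_j$ at any time in $A_j$.

Near $R$ the free radial drift is $O(\sqrt h)$. By comparison and Brownian scaling, a free radius which has reached $[R-1/h,\sqrt h)$ spends expected time at least $c/h$ above $R$ during the next $1/h$ units of time. A stationary radius spends expected time $q_h$ above $R$ per unit time. So a given sibling violates the condition with probability at most $Chq_h$.

The free paths are independent. Given $v_{j-1}$, Lemma 7 therefore shows that a suitable $v_j$ exists with probability at least
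$$m_j\cdot cq_h\cdot(1-Cm_jhq_h)\ge ch^{-2},\qquad h=h_j.$$
Here we used that the events for different choices of $v_j$ are disjoint. It follows that the trees contain good rays independently, each with probability at least $e^{-C\ell^2}$.

*Step 3: transmission.* Fix a good ray and put $g_j=a(X_{v_j})-a(Y_{v_j})$. We prove by induction that
$$g_j\text{ has constant sign on }A_{j+1}\text{, and }|g_j|\ge\varepsilon^{2j+2}\text{ there.}\tag{10}$$
Write $v=v_j$, $x=X^0_v$, $D=X_v-Y_v$ and $\bar D=\sup_{I_j}|D|$. Let $D_*$ be the vector of differences at all strict descendants of $v$.

At the start of $I_j$, a root has $D=\varepsilon e(0)$ and $D_*=0$. For $j\ge1$, (G1) and (9) show that the parent exerts no force on $v$ before $A_j$, in either copy. Pathwise uniqueness then gives $D=D_*=0$ at the start of $I_j$.

The descendants feel the other coordinates only through the term $\varepsilon a(x_v)B_v$, and $V$ is convex in their variables. Hence $\frac d{dt}|D_*|\le C\varepsilon|D|$ on $I_j$, so $|D_*|\le C\varepsilon\bar D$ there.

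We now compare the forces on $v$ in the two copies during $I_j$, using (G3) and (9).

- The term $U_h$ contributes $-\nabla^2U_h(x)D+O(\varepsilon\bar D)$ to $\dot D$.
- The term $\varepsilon a(x_v)B_v$ contributes $O\big(\varepsilon(|D|+|D_*|)\big)=O(\varepsilon\bar D)$.
- For $j\ge1$, the parent acts only during $A_j$. The siblings then have radius below $R$ in both copies, so $B_{\bar v}=b(r_v-R)$. The contribution is $-\varepsilon g_{j-1}\,b'(|X_v|-R)\,X_v/|X_v|+O(\varepsilon\bar D)$.

For $j\ge1$, the induction hypothesis fixes the sign of $g_{j-1}$ on $A_j$. Thus
$$\dot D=-\nabla^2U_h(x)D\pm\kappa(t)\big(e(t)+O(\varepsilon)\big)+O(\varepsilon\bar D),\qquad\kappa=\varepsilon|g_{j-1}|\,b'(|X_v|-R)\,\mathbb I_{A_j}.$$
For the root, regard $\kappa$ as a point mass $\varepsilon$ at time $0$. In both cases
$$G:=\int\kappa\ge c\,\varepsilon^{2j+1}h^{-3},$$
where for $j\ge1$ we used (G2) and (10).

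Since $J$ is a contraction, Duhamel's formula first gives $\bar D\le2G$. It then gives
$$D(t)=\pm\int_{A_j}\kappa(s)J(s,t)e(s)\,ds+O(\varepsilon G),\qquad t\in A_{j+1}.$$
Also $g_j=\langle\nabla a(x),D\rangle+O(\varepsilon\bar D)$. By (G4) and $\varepsilon\le h^{-10}$, we obtain on $A_{j+1}$
$$\pm g_j\ge G(h^{-2}-C\varepsilon)\ge c\,\varepsilon^{2j+1}h^{-5}\ge\varepsilon^{2j+2}.$$
This proves (10).

*Step 4: summing over trees.* By (10), (G3) and $|\nabla a|\le1/r$, each tree with a good ray contributes at least $\varepsilon^{4\ell+4}\ge e^{-C\ell^2}$ to $|X-Y|^2$ at time $s_{\ell+1}$. There are at least $e^{2^\ell}$ trees. By Step 2, with probability $1-o(1)$ the total is at least $e^{2^\ell-C\ell^2}>\ell^2$. ∎

### 4.4 From the potential to a convex set

**Proof of the Theorem, part 3.** Since $t_{\rm mir}\ge t_{\rm mix}$, we may assume that $n$ is large. Take the largest $\ell$ with $e^{4h_\ell}\le n$, so that $\ell\ge c\log\log n$. Put $N=n-2|F|\ge e^{3h_\ell}$.

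By (5), the bounded function $\phi=e^{-V/N}$ is concave on $K$. We use the classical representation of such a measure as a marginal of a convex set:
$$\Omega_\delta=\{(x,z)\in K\times\mathbb R^N:\ |z|<\delta\phi(x)\}\subset\mathbb R^n .$$
This set is bounded, open and convex. The $x$-marginal of its uniform measure $\sigma_\delta$ is $\pi$. We let $\delta\to0$ with everything else fixed, and in this proof the implied constants may depend on those fixed data.

*Convergence of the process.* Let $(x^\delta,z^\delta)$ be reflecting Brownian motion in $\Omega_\delta$, started at $(x,0)$ with $x\in K$ and driven by $\sqrt2\,(W,W')$. Let $X$ be the Langevin diffusion of $V$ started at $x$ and driven by $W$. Stop when $x^\delta$ or $X$ leaves a fixed compact subset of $K$.

Over $K$, the inward normal to $\partial\Omega_\delta$ is parallel to $(\delta\nabla\phi,-z/|z|)$. So there is a continuous increasing process $\Gamma$ such that
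$$dx^\delta=\sqrt2\,dW-\nabla V(x^\delta)\,d\Gamma,\qquad d|z^\delta|^2=2\sqrt2\,z^\delta\cdot dW'+2N(dt-d\Gamma).$$
Since $|z^\delta|=O(\delta)$, the second equation shows that $\Gamma_t\to t$ locally uniformly in probability. The first gives
$$|x^\delta_t-X_t|\le O(1)\int_0^t|x^\delta-X|\,d\Gamma+\Big|\int_0^t\nabla V(X_s)\,(d\Gamma_s-ds)\Big|.$$
The last term tends to $0$ locally uniformly in probability, because $\Gamma$ is increasing and $\nabla V(X)$ is continuous. Apply Gronwall's inequality and then enlarge the compact set. We find that $x^\delta_t\to X_t$ in probability for each $t$.

*The set mixes quickly.* For a Borel set $A$, let $f$ be the probability of being in $A$ at time $1$, as a function of the starting point in $\bar\Omega_\delta$. By Lemma 1, $f$ is $1$-Lipschitz. Let $T$ be as in Lemma 6. Uniformly in $A$, as $\delta\to0$,
$$p_\delta\big(T+1,(x,0),A\big)-\mathbb Ef(X_T,0)\to0,\qquad\sigma_\delta(A)-\int f(\cdot,0)\,d\pi\to0 .$$
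By Lemma 6, for each fixed $x\in K$ the distance to equilibrium at time $T+1$ is at most $1/10$ when $\delta$ is small. Apply this at the points of a finite $\frac1{10}$-net of $K$, and use Lemma 1 for all other starting points. This gives $t_{\rm mix}(\Omega_\delta)\le T+1$ for small $\delta$.

*The coupling is slow.* Take $x$, $y$ and $t=s_{\ell+1}$ from Lemma 8. For small $\delta$, the flow in $\Omega_\delta$ satisfies
$$\mathbb P\big(|\Phi_t(x,0)-\Phi_t(y,0)|>\ell\big)\ge0.8 .$$
Start the mirror coupling from $(x,0)$ and $(y,0)$. If the displayed event occurs and $\tau\le t$, then $|Y_t-\Phi_t(y,0)|>\ell$. By (1), this has probability at most $8t/\ell^2$. Hence
$$\mathbb P(\tau>t)\ge0.8-8t/\ell^2>1/4.$$
Therefore $t_{\rm mir}(\Omega_\delta)\ge\ell/8\ge c\,t_{\rm mix}(\Omega_\delta)\log\log n$. ∎

## 5 Conclusions

In a convex set, the large gap between diameter bounds and true mixing times comes almost entirely from following only the distance between the particles. The mirror coupling itself loses at most a factor of order $\log\log n$, and sometimes it does lose that much.

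The factor has a simple origin. The quantity $\Theta$ adds up one contribution from each doubly exponential range of eigenvalue indices, while Lemma 3 controls each contribution separately. In our example the ranges equilibrate simultaneously, but the coupling has to pass through them one after another. A comparable gap between a sum and a maximum over scales appears in Kozma's study of the spectral profile [12].

The upper bound does not follow from non-negative curvature alone. On the flat torus $\mathbb R^n/\mathbb Z^n$, start two particles with difference $(1/4,\dots,1/4)$ and mirror their noises along the shortest geodesic. Their distance is a one-dimensional Brownian motion until it reaches $0$ or $\sqrt n/2$. Coupling thus takes time of order at least $n$, while mixing takes time of order $\log n$.

Two questions remain open. Our lower bound concerns only the mirror coupling, and we do not know whether some other co-adapted coupling loses only a constant in every convex set. We also do not know whether the large-time exponent of $\mathbb P(\tau>t)$, in the sense of Burdzy and Kendall, is always at least an absolute constant times $\lambda_1$.
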